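# Lower bounds on candidate lists for a class of nested 0-1 programming problems and an application

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Xie and Xiong solve a class of 0-1 programming problems with $n$ items, $m$ nested levels and concave power costs by examining $O(n^{m(m+1)/2})$ candidates. These are generated without reference to the exponent or to the level coefficients. We determine how short such a list can be. For every fixed $m$, order $n^m$ candidates suffice, and in the worst case order $n^m$ are needed even if only two numbers are unknown: the exponent and a common factor of the level coefficients. If the exponent alone is unknown, the worst case needs $\Omega(n^{\min\{m,\lfloor m/2\rfloor+2\}})$ candidates, which is tight for $m\le4$. It needs $\Theta(n^m)$ if the weights may depend on the level. When $m$ is part of the input, it is NP-hard to decide whether an optimal solution treats two given items differently for some exponent in a given interval. We apply the construction to early order commitment in a three-level supply chain.

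**Keywords** 0-1 programming, parametric optimization, lower bounds, supply chain management

**MSC(2020):** 90C09, 90C31, 68Q17

## 1 Introduction

A nonlinear 0-1 programming problem can sometimes be solved by writing down a short list of solutions, one of which must be optimal. Wang, Xie and Xiong [12] did this for the problem

$$\text{Min}\quad f(x)=\sum_{j=1}^m\Big(b_j\sum_{i=1}^n a_ix_{ji}\Big)^s-\sum_{j=1}^m\sum_{i=1}^n c_{ji}x_{ji},\tag{1}$$

$$\text{s.t.}\quad x_{1i}\le x_{2i}\le\cdots\le x_{mi},\qquad x_{ji}\in\{0,1\},$$

where $0<s<1$ and all $a_i,b_j,c_{ji}$ are positive. Their Algorithm 4.1 examines $O(n^{m(m+1)/2})$ solutions obtained from rankings that depend only on $a$ and $c$. The same candidates therefore serve for every $b$ and $s$. We ask how far this can be improved.

Fix $a$ and $c$. A *list* for a set of parameter values $(b,s)$ is a set of feasible solutions that contains an optimal solution for each of these values. Put
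$$\delta(m)=\min\{m,\lfloor m/2\rfloor+2\}.$$
For fixed $m$, the shortest list has the following worst-case length.

| Unknown parameters | Length |
|---|---|
| a common factor of $b_1,\dots,b_m$ | at most $mn+1$ |
| $s$ | $\Omega(n^{\delta(m)})$ and $O(n^m)$ |
| $s$ and a common factor of $b_1,\dots,b_m$ | $\Theta(n^m)$ |
| $s$ and all of $b_1,\dots,b_m$ | $\Theta(n^m)$ |

The upper bounds follow from standard arguments, and the lower bounds are our contribution. Two unknown numbers already cost as much, in order of magnitude, as all $m+1$. For $m\le4$, so does the exponent alone. These bounds hold even when the unknown numbers are confined to an arbitrarily small neighborhood.

The closest earlier results concern minimum cuts. Carstensen [4] constructed one-parameter families with exponentially many optimal cuts. Allman, Lo and McCormick [1] did so with two parameters that both act monotonically. The number of interaction terms in those examples grows with the number of variables, so they do not determine the growth rate for a fixed number of concave terms. We borrow the idea of placing reduced copies of an instance at separate parameter values. Our task is to realize it with one concave term for each factor $n$, under the nesting constraints and with common weights $a_i$. Buklei [3] recently studied changes of the optimum with the exponent for a different problem, concave matching on a line.

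Our results concern exact optimality. For a single value of $(b,s)$, Problem (1) is a submodular minimization over a ring family. It can thus be solved with a number of operations and evaluations of $f$ polynomial in $m$ and $n$ [9]. For that task we prove only a lower bound on the number of rounds of branching (Corollary 2.1).

Section 2 proves the bounds in the table. Section 3 applies them to the supply chain of [12]. Section 4 proves a hardness result for a yes-or-no question and treats weights that depend on the level.

## 2 Lower bounds

We call $i$ an item and $j$ a level, and write $W_j(x)=\sum_ia_ix_{ji}$. The *class* $k_i(x)$ of item $i$ is the first level $j$ with $x_{ji}=1$, or $m+1$ if there is none. A feasible solution is an arbitrary assignment of classes to items.

We first record the upper bounds. Part (a) below is the familiar argument for optimal partitions [2], with the cell count of tropical arrangements [5]. Part (b) is an instance of Topkis's monotonicity theorem [11].

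**Proposition 2.1.** *Fix $a$ and $c$.*

(a) *There is a list of length $\binom{n+m}{m}$ for the set of all $(b,s)$.*

(b) *If $s$ is fixed and $b$ ranges over a set that is totally ordered componentwise, there is a list of length at most $mn+1$.*

*Proof.* Part (a). For each of the $\binom{n+m}{m}$ vectors of class sizes, list one solution with these sizes that maximizes $\sum_{j,i}c_{ji}x_{ji}/a_i$. Let $x^*$ be optimal for $(b,s)$. By concavity there is $\lambda\in\mathbb R^m$ such that, for all feasible $x$,
$$f(x)-f(x^*)\le\sum_ia_i\big(\ell_i(x)-\ell_i(x^*)\big),\qquad \ell_i(x)=\sum_j(\lambda_j-c_{ji}/a_i)x_{ji}.\tag{2}$$
(If $W_j(x^*)=0$, take $\lambda_j$ large.) Changing the class of one item shows that $x^*$ minimizes every $\ell_i$. The listed solution $x$ with the class sizes of $x^*$ satisfies $\sum_i\ell_i(x)\le\sum_i\ell_i(x^*)$. Hence $\ell_i(x)=\ell_i(x^*)$ for all $i$, and $x$ is optimal by (2).

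Part (b). Let $b\le b'$, with objectives $f,f'$. Both are submodular, so they have least minimizers $x,x'$. Since $f'-f$ is nondecreasing,
$$f'(x\wedge x')-f'(x')\le f(x\wedge x')-f(x')\le f(x)-f(x\vee x')\le0.$$
Thus $x'\le x$, and the least minimizers form a chain in $\{0,1\}^{mn}$. □

The lower bounds are first constructed for a quadratic function. A *model* is a finite family of items with vectors $v_i\in\mathbb R^m$ and costs $\gamma_i\in\mathbb R$. For a *shift* $\alpha\in\mathbb R^m$ and a 0-1 vector $y$, put
$$E(y,\alpha)=\sum_i\gamma_iy_i-\frac12\Big\|\alpha+\sum_iy_iv_i\Big\|^2 .$$
An *interval vector* is a nonzero multiple, of either sign, of the indicator vector $\mathbf 1_{[p,q]}$ of the levels $p,\dots,q$.

A *cascade of length $d$* consists of nonempty finite sets $V_1,\dots,V_d\subset\mathbb R^m$ and shifts $\alpha^1,\dots,\alpha^d$ such that the vectors $e^l=\alpha^l+\sum_{v\in V_l}v$ satisfy the following conditions.

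(C1) $\langle e^l,v\rangle=0$ whenever $v\in V_k$ and $k<l$.

(C2) $\beta_v:=\langle e^l,v\rangle>0$ for $v\in V_l$, and $\tau_l:=\sum_{v\in V_l}\|v\|^2/\beta_v<1$.

The sets $V_l$ will act as the digits of a counter. Condition (C2) lets digit $l$ advance as the shift moves along $\alpha^l$. Condition (C1) says that each such advance cancels the effect of the move on all lower digits.

**Lemma 2.1.** *Take a cascade and positive integers $N_1,\dots,N_d,K$. For each $l$, each $v\in V_l$ and $1\le h<N_l$, form an item $(l,v,h)$ with vector $K^lv$ and cost $K^{2l}\beta_v(h-\frac12)$. If $K$ is sufficiently large, then for every integer vector $\rho$ with $0\le\rho_l<N_l$, the function $E\big(\cdot,\sum_lK^l\rho_l\alpha^l\big)$ has a unique minimizer $y(\rho)$. It selects exactly the items with $h\le\rho_l$.*

*Proof.* Suppose that $X_v$ items are selected for a given $v\in V_l$. Their total cost is at least $K^{2l}\beta_vX_v^2/2$, with equality only if they are the first $X_v$. So we may assume that they are.

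Write $X_v=\rho_l+z_v$ and $Z_l=\sum_{v\in V_l}z_vv$. The vector inside the norm is $\sum_lK^l(\rho_le^l+Z_l)$. We have $\langle e^k,Z_l\rangle=0$ for $k>l$, and $\langle e^l,Z_l\rangle=\sum_{v\in V_l}\beta_vz_v$. Expanding the norm shows that $E$ exceeds its value at $y(\rho)$ by
$$\sum_lK^{2l}\bigg[\frac12\Big(\sum_{v\in V_l}\beta_vz_v^2-\|Z_l\|^2\Big)-\sum_{k<l}K^{k-l}\langle\rho_ke^k+Z_k,Z_l\rangle\bigg].$$
The $l$th bracket vanishes if $z_v=0$ for all $v\in V_l$.

Otherwise, the Cauchy–Schwarz inequality gives $\|Z_l\|^2\le\tau_l\sum_{v\in V_l}\beta_vz_v^2$. Let $\Lambda$ bound all possible norms of the vectors $Z_l$ and $\rho_ke^k+Z_k$; it does not depend on $K$. The bracket is then at least
$$\tfrac12(1-\tau_l)\min_{v\in V_l}\beta_v-d\Lambda^2/K,$$
which is positive for large $K$. □

Next we transfer a model to Problem (1). Fix $s_0\in(0,1)$ and a small $\varepsilon>0$. We use three ways of letting $\alpha$ and $(b,s)$ depend on a parameter $\theta$. Each comes with base loads $B_1\le\dots\le B_m$.

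(A) Here $\theta\in\mathbb R^2$, $B_j=4^j$ and $\alpha_j=4^j(\theta_1+j\theta_2)$. We put $b_j=t\,4^{j(2/s_0-1)}$, where $s$ and $t$ are defined by
$$s=s_0\Big(1-\frac{(1-s_0)\varepsilon\theta_2}{2\ln4}\Big),\qquad st^s=s_0\exp\big(-(1-s_0)\varepsilon\theta_1\big).$$

(B) Here $\theta\in\mathbb R$, $B_j=1$ and $\alpha=\theta\bar\alpha$ for a fixed $\bar\alpha$. We put
$$b_j=\exp\big(-1/s_0-(1-s_0)\varepsilon^{1/3}\bar\alpha_j\big),\qquad s=s_0+\varepsilon^{2/3}\theta .$$

(C) Here $\theta$, $B_j$ and $\alpha$ are as in (B). We put $s=s_0$ and $b_j^s=1-(1-s_0)\varepsilon\theta\bar\alpha_j$.

Thus only the exponent and a common factor vary in (A), and only the exponent varies in (B). In (C), the point $(b_1^s,\dots,b_m^s)$ moves along a line.

**Lemma 2.2.** *Take a model with $n'$ items whose vectors are interval vectors. Let $\eta>0$, and let $\theta$ range over a bounded set in one of the cases* (A)–(C). *For every sufficiently small $\varepsilon$, there are positive data $a,c$ and an injective map $y\mapsto x(y)$, all independent of $\theta$, with the following property. For every $\theta$, each optimal solution of Problem* (1) *is of the form $x(y)$ with*
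$$E(y,\alpha)<\min E(\cdot,\alpha)+\eta .$$
*The number of items is $n'+m$ in case* (A) *and $n'+1$ in the other cases.*

*Proof.* All estimates are uniform in $\theta$. The marginal cost of level $j$ at load $B_j$ is $\lambda_j=sb_j^sB_j^{s-1}$. In each case,
$$\lambda_j=C_j\big(B_j-(1-s_0)\varepsilon\alpha_j+O(\varepsilon^{4/3})\big),\qquad C_j=C+O(\varepsilon^{1/3}),\tag{3}$$
where $C_j$ does not depend on $\theta$ and $C>0$ is a constant. In (A) and (C), this holds with $C_j=C=s_0$. In (B), the function $s\exp(-s/s_0)$ is stationary at $s_0$, so it holds with $C=s_0\exp(-1)$ and $C_j=C\exp(-s_0(1-s_0)\varepsilon^{1/3}\bar\alpha_j)$.

Put $B_0=0$. For each $p$ with $B_p>B_{p-1}$, create a *heavy* item of weight $B_p-B_{p-1}$. Give it $c_{ji}=\mu$ for $j<p$ and $c_{ji}=1/\mu$ for $j\ge p$. All other items will have weight $O(\varepsilon)$. Adding a heavy item to a level therefore raises the cost of that level by an amount between two positive constants. For a small constant $\mu>0$, every optimal solution puts this item in class $p$. We consider only such solutions, in which the heavy items contribute $B_j$ to $W_j$.

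For a model item with $v_i=\pm\omega_i\mathbf 1_{[p,q]}$ and $\omega_i>0$, create a *light* item of weight $a_i=\varepsilon\omega_i$. If the sign is positive, let class $p$ represent $y_i=1$ and class $q+1$ represent $y_i=0$. If it is negative, interchange the two. Call the other classes *forbidden* for $i$. This defines $x(y)$.

Write $W(x)=B+\varepsilon U(x)$. There is a fixed vector $R$ such that
$$U(x(y))=R+\sum_iy_iv_i.$$
For each light item, define
$$\pi_{ik}=\begin{cases}0,&\text{if class $k$ represents }y_i=0,\\ C(1-s_0)\varepsilon^2\big(\gamma_i+\langle R,v_i\rangle\big),&\text{if class $k$ represents }y_i=1,\\ \varepsilon^{3/2},&\text{if class $k$ is forbidden,}\end{cases}$$
and set
$$c_{ji}=a_iC_jB_j+\pi_{i,j+1}-\pi_{ij}.\tag{4}$$
These numbers are positive for small $\varepsilon$.

Taylor's formula gives
$$(b_jW_j)^s=(b_jB_j)^s+\varepsilon\lambda_jU_j-\frac{(1-s)\lambda_j}{2B_j}\varepsilon^2U_j^2+O(\varepsilon^3).$$
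Substitute (3) and (4); the terms in $\pi$ telescope. Up to a term independent of $x$, we obtain
$$f(x)=\sum_{i\text{ light}}\pi_{i,k_i(x)}-C(1-s_0)\varepsilon^2\Big(\langle\alpha,U\rangle+\frac12\|U\|^2\Big)+O(\varepsilon^{7/3}).$$
A forbidden class contributes $\varepsilon^{3/2}$ and everything else is $O(\varepsilon^2)$. So no optimal solution uses a forbidden class. At $x=x(y)$, the last expression equals
$$C(1-s_0)\varepsilon^2\big(E(y,\alpha)+O(\varepsilon^{1/3})\big)\tag{5}$$
up to a term independent of $y$. The lemma follows. □

Suppose that a model has distinct unique minimizers at finitely many values of $\theta$. Taking $\eta$ below the smallest gap in Lemma 2.2 gives as many distinct unique optimal solutions of Problem (1). Every list must contain all of them. The number of items can be raised to any larger value by adding model items whose costs are too high for them to be selected.

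**Theorem 2.1.** *Let $m\ge1$, $n\ge m^2$ and $s_0\in(0,1)$, and fix a neighborhood of $(s_0,1)$. There are positive data $a,c,\bar b$ with $n$ items for which at least $\lfloor n/m^2\rfloor^m$ solutions are each the unique optimal solution of Problem* (1) *with $b=t\bar b$, for some $(s,t)$ in that neighborhood.*

*Proof.* We construct a cascade of length $m$ with the shifts
$$\alpha^l_j=4^j\big(j-l+\tfrac12\big),\qquad l=1,\dots,m.$$
These shifts and their linear combinations have the form required in (A). Let $V_1=\{\mathbf 1_{[1,1]}\}$. Then $e^1_1=3$ and $\tau_1=1/3$.

For $l\ge2$, put $u_0=0$ and $u_j=-\alpha^l_j=4^j(l-j-\frac12)$ for $1\le j<l$. These numbers increase strictly, since $u_j/u_{j-1}\ge4/3$ for $2\le j<l$. Let
$$V_l=\big\{(u_p-u_{p-1})\mathbf 1_{[p,l]}:1\le p<l\big\}.$$
Then $e^l_j=0$ for $j<l$. The vectors of the earlier sets are supported on these levels, so (C1) holds. Moreover, $e^l_l=4^l/2+u_{l-1}$. Hence all $\beta_v$ are positive, and
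$$\tau_l=\frac{\sum_{p<l}(u_p-u_{p-1})(l-p+1)}{4^l/2+u_{l-1}}=\frac{(u_1+\dots+u_{l-1})+u_{l-1}}{4^l/2+u_{l-1}}.$$
This is less than $1$, because
$$u_1+\dots+u_{l-1}<4^{l-1}\sum_{i\ge0}4^{-i}\big(i+\tfrac12\big)=\tfrac{10}{9}\,4^{l-1}<4^l/2 .$$

Apply Lemma 2.1 with every $N_l$ equal to $N=\lfloor n/m^2\rfloor$, and then Lemma 2.2 in case (A). We obtain $N^m$ unique optimal solutions with at most $m+m^2(N-1)\le n$ items. Finally, $(s,t)\to(s_0,1)$ as $\varepsilon\to0$. □

To treat the exponent alone, we need all the shifts $\alpha^l$ to equal one vector $\bar\alpha$. Call a cascade *straight* if it has this property and consists of interval vectors.

**Lemma 2.3.** *A straight cascade of length $d$ on $k$ levels with $\bar\alpha\ne0$ extends to one of length $d+1$ on $k+2$ levels. The new set has at most $k$ vectors.*

*Proof.* Put $\bar\alpha_0=0$ and $\Delta_p=\bar\alpha_{p-1}-\bar\alpha_p$ for $1\le p\le k$. Let $\Gamma=\sum_p|\Delta_p|$ and $H=(k+5)\Gamma$. Extend $\bar\alpha$ by
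$$\bar\alpha_{k+1}=H,\qquad \bar\alpha_{k+2}=-2H,$$
and extend the old vectors by zeros. This preserves (C1) and (C2) for the old sets. Let
$$V_{d+1}=\{\Delta_p\mathbf 1_{[p,k+1]}:\Delta_p>0\}\cup\{\Delta_p\mathbf 1_{[p,k+2]}:\Delta_p<0\}.$$
These vectors add up to $-\bar\alpha_j$ on each level $j\le k$. So $e^{d+1}$ vanishes on those levels, which gives (C1). On the new levels,
$$e^{d+1}_{k+1}\ge H-\Gamma,\qquad e^{d+1}_{k+1}+e^{d+1}_{k+2}\le-H+2\Gamma .$$
The vector $v$ belonging to $p$ therefore has $\beta_v\ge(k+3)\Gamma|\Delta_p|$, while $\|v\|^2\le(k+2)\Delta_p^2$. Thus $\tau_{d+1}\le(k+2)/(k+3)<1$. □

**Theorem 2.2.** *Let $m\ge1$, $n\ge m^2$ and $s_0\in(0,1)$. In each of the following settings, there are positive data with $n$ items for which at least $\lfloor n/m^2\rfloor^{\delta(m)}$ solutions are each the unique optimal solution for some parameter value.*

(a) *The data $a,b,c$ are fixed, and $s$ ranges over a prescribed neighborhood of $s_0$.*

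(b) *The data $a,c$ and $s=s_0$ are fixed, and $(b_1^s,\dots,b_m^s)$ ranges over a suitable line segment.*

*Proof.* The table gives straight cascades of length $m$ for $m\le4$. Conditions (C1) and (C2) can be read off from it.

| $\bar\alpha$ | $l$ | $V_l$ | $e^l$ | $\tau_l$ |
|---|---|---|---|---|
| $(1)$ | 1 | $(1)$ | $(2)$ | $1/2$ |
| $(1,-2)$ | 1 | $(1,0)$ | $(2,-2)$ | $1/2$ |
| | 2 | $(-1,-1)$ | $(0,-3)$ | $2/3$ |
| $(1,-5,3)$ | 1 | $(1,0,0)$ | $(2,-5,3)$ | $1/2$ |
| | 2 | $(-1,-1,-1)$ | $(0,-6,2)$ | $3/4$ |
| | 3 | $(-1,-1,0),\ (0,0,3)$ | $(0,-6,6)$ | $5/6$ |
| $(-39,46,-9,-35)$ | 1 | $(0,1,1,1)$ | $(-39,47,-8,-34)$ | $3/5$ |
| | 2 | $(-1,-1,-1,0)$ | $(-40,45,-10,-35)$ | $3/5$ |
| | 3 | $(4,4,0,0),\ (0,0,-6,0)$ | $(-35,50,-15,-35)$ | $14/15$ |
| | 4 | $(-16,0,0,0),\ (0,9,9,0),\ (0,0,0,-20)$ | $(-55,55,0,-55)$ | $54/55$ |

For $m\ge5$, start from three or four levels and apply Lemma 2.3 repeatedly. In every case we get a straight cascade of length $\delta(m)$ with at most $m^2$ vectors.

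Apply Lemma 2.1 with $N_l=\lfloor n/m^2\rfloor$. Its shifts are $\theta\bar\alpha$ with $\theta=\sum_lK^l\rho_l$. Lemma 2.2 gives (a) in case (B) and (b) in case (C). □

Part (b) also limits algorithms that look at $b$. Fix $s$. In one *round*, an algorithm chooses at most $T$ polynomials of degree at most $D$ in $b_1^s,\dots,b_m^s$ and learns their signs. The choice may depend arbitrarily on $a$, $c$ and the earlier signs. Comparing $f(x)$ with $f(x')$, for example, is a test of degree one. Such use of parametric complexity is due to Mulmuley [8].

**Corollary 2.1.** *Let $n\ge m^2$. If a deterministic algorithm of this kind always outputs an optimal solution after at most $r$ rounds, then*
$$(2TD+1)^r\ge\lfloor n/m^2\rfloor^{\delta(m)}.$$
*In particular, $r=\Omega(m)$ if $n\ge m^3$ and $T,D$ are bounded by a fixed polynomial in $n$.*

*Proof.* On the segment of Theorem 2.2(b), each test is a polynomial in one variable. A round divides an interval into at most $2TD+1$ intervals and points on which all its signs are constant. The algorithm thus has at most $(2TD+1)^r$ different outputs on the segment. □

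Proposition 2.1 and Theorem 2.1 show that the exponent $m(m+1)/2$ in the length of the list of [12] can be lowered to $m$ and no further. When only $s$ is unknown, Theorem 2.2 gives the same answer for $m\le4$. For $m\ge5$, we have not closed the gap between $\delta(m)$ and $m$ in that setting.

## 3 An application

In the supply chain of [12], a supplier with lead time $L_s$ and cost parameter $r_s$ serves a wholesaler with parameters $L_w$ and $r_w$. The wholesaler serves $n$ retailers. Retailer $i$ has lead time $L_i$, cost parameter $r_i$ and demand variance $\sigma_i^2$.

It is shown in [12, Section 3] that each retailer need only consider ordering $0$, $L_w+1$ or $L_s+L_w+2$ periods in advance. We call such a choice for all retailers a *plan*. Up to a constant, the cost of a plan is the objective of Problem (1) with $m=2$, $s=1/2$ and
$$a_i=\sigma_i^2,\qquad b_1=r_w^2(L_w+1),\qquad b_2=r_s^2(L_s+1),$$
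$$c_{1i}=r_i\sigma_i\big(\sqrt{L_i+L_w+2}-\sqrt{L_i+1}\big),$$
$$c_{2i}=r_i\sigma_i\big(\sqrt{L_i+L_w+L_s+3}-\sqrt{L_i+L_w+2}\big).$$
The coefficients $c_{ji}$ now have a special form, but the quadratic lower bound survives.

**Proposition 3.1.** *For every $n\ge1$, there is such a supply chain with $n$ retailers and integer lead times, and a line segment of values $(r_w,r_s)$, on which at least $\lfloor(n+1)^2/4\rfloor$ different plans are each uniquely optimal somewhere. Along the segment, $r_w$ falls and $r_s$ rises.*

*Proof.* Take the cascade with $\bar\alpha=(1,-2)$. Choose $N_1+N_2=n+1$ with $|N_1-N_2|\le1$. Lemma 2.1 and case (C) of Lemma 2.2, with $s_0=1/2$, give $N_1N_2=\lfloor(n+1)^2/4\rfloor$ unique optimal solutions with $n$ items. Along the segment,
$$\sqrt{b_1}=1-\varepsilon\theta/2,\qquad \sqrt{b_2}=1+\varepsilon\theta .$$
The heavy item has $c_{2i}/c_{1i}=1$. By (4), this ratio tends to $1$ for each light item as $\varepsilon\to0$.

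Take $L_w=4$ and $L_s=6$. In the supply chain, the ratio is then
$$\frac{c_{2i}}{c_{1i}}=\frac{\sqrt{L_i+13}-\sqrt{L_i+6}}{\sqrt{L_i+6}-\sqrt{L_i+1}} .$$
At $L_i=3$ it has value $1$ and derivative $1/24$. For small $\varepsilon$, we can therefore match each required ratio with a real $L_i$ near $3$. We then put $\sigma_i=\sqrt{a_i}$ and choose $r_i$ to match $c_{1i}$.

The conclusion rests on finitely many strict inequalities, so we may perturb the $L_i$ to rational numbers. Finally, multiply $L_w+1$, $L_s+1$ and all $L_i+1$ by a common denominator. This makes the lead times integers and multiplies $f$ by a positive constant. □

By Proposition 2.1, at most $2n+1$ plans are needed when $r_w$ and $r_s$ rise together, and at most $\binom{n+2}{2}$ for all values of $(r_w,r_s)$. Moving cost from one party to the other can thus attain the upper bound within a factor of about two.

## 4 Extension

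A long list does not by itself make questions about that list hard. We therefore consider the following *splitting question*. The input consists of rational data $a,b,c$, a rational interval in $(0,1)$, and two items. Is there an $s$ in the interval for which some optimal solution of Problem (1) puts the two items in different classes?

We use a counter to run through the choices of a Subset Sum instance, as Disser and Skutella [6] did for pivoting algorithms. We also use a standard consequence of the Exponential Time Hypothesis (ETH), obtained from the sparsification lemma [7] and the usual reduction from 3-SAT. Under ETH, there is $\kappa_0>0$ such that Subset Sum with $k$ numbers cannot be solved in time $2^{\kappa_0k}$ times a polynomial in the input length.

**Theorem 4.1.** *The splitting question is NP-hard when $m$ is part of the input. Under ETH, there is $\kappa>0$ such that, for every sufficiently large fixed $m$, it cannot be decided in time $O(L^{\kappa m})$ on inputs of length $L$.*

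*Proof.* Let integer sets $\Phi_l=\{0=\phi_{l0}<\dots<\phi_{l,N_l-1}\}$, $l=1,\dots,d$, and an integer $S_0$ be given. We reduce the question whether $S_0\in\Phi_1+\dots+\Phi_d$ to the splitting question with $m=2d$.

*The model.* Start from the cascade on one level and apply Lemma 2.3 exactly $d-1$ times. This gives a straight cascade with integer entries on the levels $1,\dots,2d-1$. The first nonzero coordinate of $e^l$ is a positive integer $g_l$. It lies at a level $j_l$, where $j_1=1$ and $j_l=2l-2$ for $l\ge2$. Add a level $0$ on which $\bar\alpha$ and all these vectors vanish.

Form the model of Lemma 2.1, and put $\theta(\rho)=\sum_lK^l\rho_l$. At $\theta(\rho)$ and $y(\rho)$, the vector inside the norm is $z(\rho)=\sum_kK^k\rho_ke^k$. The terms with $k>l$ vanish on the levels up to $j_l$. We may thus take $K$ so large that, for all $\rho$ and $l$,
$$\big|\langle z(\rho),\mathbf 1_{[0,j_l]}\rangle-K^lg_l\rho_l\big|\le K^lg_l/4.\tag{6}$$

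Let $0<\zeta<1$ be small, and put $\xi_{lh}=\phi_{lh}-\phi_{l,h-1}\ge1$. Add two kinds of items.

- For each $l$ and $1\le h<N_l$, add a *probe* $(l,h)$ with vector $\zeta\xi_{lh}\mathbf 1_{[0,j_l]}$ and cost $\zeta\xi_{lh}K^lg_l(h-\frac12)$.
- For each $S'\in\{S_0,S_0+1\}$, add a *test item* with vector $(\zeta/4)\mathbf 1_{[0,0]}$ and cost $\zeta^2(S'-\frac14)/4$.

Call $y$ *good* at $\theta$ if $E(y,\theta\bar\alpha)$ is within $\eta=\zeta^2/12$ of the minimum. Let $S(y)$ be the sum of $\xi_{lh}$ over the selected probes. We prove three claims.

(i) *If $y$ is good at any $\theta$, then $S(y)\in\Phi_1+\dots+\Phi_d$.* Let $z$ be the vector inside the norm at $y$. Switching item $i$ on or off changes $E$ by
$$\pm\big(\gamma_i-\langle z,v_i\rangle\big)-\tfrac12\|v_i\|^2,$$
with the plus sign for switching on. Suppose that probe $(l,h)$ is off and probe $(l,h')$ is on, where $h<h'$. They have the same interval, and their costs per unit of weight differ by at least $1$. So one of the two switches lowers $E$ by at least $\zeta/2>\eta$, a contradiction. The selected probes of each $l$ thus form an initial segment, which proves (i).

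(ii) *If $y$ is good at any $\theta$, then the two test items differ if and only if $S(y)=S_0$.* Switching on the test item for $S'$ changes $E$ by
$$\frac{\zeta^2}{4}\Big(S'-S(y)-\frac38-\frac{y'}{4}\Big),$$
where $y'\in\{0,1\}$ is the state of the other test item. This is at least $3\zeta^2/32>\eta$ if $S(y)<S'$, and at most $-3\zeta^2/32$ otherwise. So the item is on exactly when $S(y)\ge S'$.

(iii) *For small $\zeta$, every $y$ that is good at $\theta(\rho)$ has $S(y)=\sum_l\phi_{l\rho_l}$.* Without the added items, $E$ takes values in $\frac12\mathbb Z$ at $\theta(\rho)$ and has the unique minimizer $y(\rho)$. The added items change $E$ by $O(\zeta)$, so $y$ agrees with $y(\rho)$ on the original items. Given this, they contribute
$$\zeta\sum_{l,h}\xi_{lh}y_{lh}\Big(K^lg_l\big(h-\tfrac12\big)-\langle z(\rho),\mathbf 1_{[0,j_l]}\rangle\Big)+O(\zeta^2).$$
By (6), the bracket is at most $-1/4$ for $h\le\rho_l$ and at least $1/4$ for $h>\rho_l$. This proves (iii).

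*The instance.* Apply Lemma 2.2 in case (B), with $s_0=1/2$ and $0\le\theta\le\theta_{\max}:=\max_\rho\theta(\rho)$. Every optimal solution for every $s\in[\frac12,\frac12+\varepsilon^{2/3}\theta_{\max}]$ represents a good $y$. By (i)–(iii), the splitting question for the two test items has the answer yes exactly when $S_0\in\Phi_1+\dots+\Phi_d$.

It remains to bound the sizes of the numbers. Each use of Lemma 2.3 multiplies the largest entry by $O(d^2)$. The requirements on $K$ and $\zeta$ are explicit inequalities in these entries and the input. They can be met by numbers whose bit length is polynomial in $d$, the $\log N_l$ and the bit lengths of the given integers.

Let $M\ge2$ bound $m$, the number of items, $1/\zeta$, $\theta_{\max}$ and the absolute values of all numbers in the model. In case (B), the Taylor remainders in the proof of Lemma 2.2 have constants polynomial in $M$. So $\varepsilon$ can be a power of $1/8$ with $\varepsilon\ge M^{-O(1)}$. Round $b$ and $c$ to rational numbers within $\varepsilon^3$. This keeps them positive and changes $f$ by $O(mn\varepsilon^3)$, which is absorbed in the error terms leading to (5). The reduction therefore takes polynomial time.

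Taking all $N_l=2$ proves NP-hardness. For the second assertion, divide the $k$ numbers of a Subset Sum instance into $d=\lfloor m/2\rfloor$ nearly equal groups. Let $\Phi_l$ be the set of subset sums of group $l$, and add an unused level if $m$ is odd. The resulting instance can be written down in time $2^{k/d}$ times a polynomial. Since $m\le3d$, an $O(L^{\kappa m})$ algorithm contradicts ETH when $\kappa=\kappa_0/4$ and $d>1/\kappa_0$. □

Our last result allows the weights to depend on the level. That is, we replace $a_i$ in Problem (1) by numbers $a_{ji}>0$. Several concave terms with different weights arise, for instance, in location-inventory models [10]. In this version the gap left by Theorem 2.2 closes.

**Theorem 4.2.** *Let the weights depend on the level. For $n\ge2m$ and any open interval in $(0,1)$, there are positive data $a,b,c$ for which at least $\lfloor n/(2m)\rfloor^m$ solutions are each uniquely optimal for some $s$ in that interval. For fixed $m$, a list of length $O(n^m)$ suffices for all $(b,s)$.*

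*Proof.* Let $o_1=(1,\dots,1),o_2,\dots,o_m$ be an orthogonal basis of $\mathbb R^m$. We construct a cascade of length $m$ in which every shift is $\bar\alpha=\sum_lH_lo_l$. Put $H_1=1$ and $V_1=\{o_1\}$, so that $\tau_1=1/2$.

For $l=2,\dots,m$ in turn, let $V_l=\{v^+,v^-\}$, where
$$v^+=M_lo_1-\sum_{k<l}H_ko_k+o_l,\qquad v^-=-M_lo_1+o_l .$$
Choose $M_l$ so large that all entries of $v^+$ are positive and all entries of $v^-$ are negative. We have
$$e^l=(H_l+2)o_l+\sum_{k>l}H_ko_k .$$
The earlier sets lie in the span of $o_1,\dots,o_{l-1}$, so (C1) holds. Also $\beta_{v^\pm}=(H_l+2)\|o_l\|^2$. The vectors $v^\pm$ do not depend on $H_l$, so (C2) holds once $H_l$ is chosen large enough.

Apply Lemma 2.1 with every $N_l$ equal to $N=\lfloor n/(2m)\rfloor$. In the proof of Lemma 2.2, give a light item the interval $[1,m]$ and the weights $a_{ji}=\varepsilon|(v_i)_j|$, and write $a_{ji}$ for $a_i$ in (4). The rest of that proof is unchanged. Case (B) gives $N^m$ unique optimal solutions with at most $1+2m(N-1)\le n$ items.

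For the upper bound, linearize at an optimal solution as in (2). Every solution that minimizes $\sum_j(\lambda_ja_{ji}-c_{ji})x_{ji}$ for each $i$ is then optimal. Break ties in favor of the smallest class. The resulting solution depends only on the position of $\lambda$ relative to $n\binom{m+1}{2}$ hyperplanes in $\mathbb R^m$, one for each item and pair of classes. This arrangement has $O(n^m)$ faces. □

Thus, with level-dependent weights and $m$ fixed, an unknown exponent alone forces a list of the same order as when all the level coefficients are unknown too. Whether this remains true with common weights and $m\ge5$ is left open.

## References

1 Allman M, Lo V, McCormick S T. Complexity of source-sink monotone 2-parameter min cut. Oper Res Lett, 2022, 50: 84–90

2 Barnes E R, Hoffman A J, Rothblum U G. Optimal partitions having disjoint convex and conic hulls. Math Program, 1992, 54: 69–86

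3 Buklei G. Transitions in optimal matchings with concave costs on the line. arXiv:2611.37875, 2026

4 Carstensen P J. Complexity of some parametric integer and network programming problems. Math Program, 1983, 26: 64–75

5 Develin M, Sturmfels B. Tropical convexity. Doc Math, 2004, 9: 1–27

6 Disser Y, Skutella M. The simplex algorithm is NP-mighty. ACM Trans Algorithms, 2019, 15: Article 5

7 Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? J Comput System Sci, 2001, 63: 512–530

8 Mulmuley K. Lower bounds in a parallel model without bit operations. SIAM J Comput, 1999, 28: 1460–1509

9 Schrijver A. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J Combin Theory Ser B, 2000, 80: 346–355

10 Shu J, Teo C P, Shen Z J M. Stochastic transportation-inventory network design problem. Oper Res, 2005, 53: 48–60

11 Topkis D M. Minimizing a submodular function on a lattice. Oper Res, 1978, 26: 305–321

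12 Wang M, Xie J X, Xiong H C. A class of polynomially solvable 0-1 programming problems and an application. Sci China Math, 2011, 54: 623–632
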